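# The Error Exponent of RPA Decoding of Reed-Muller Codes Over the BSC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error exponent of the hard-decision Recursive Projection-Aggregation (RPA) decoder of Ye and Abbe, with random tie-breaking, over a binary symmetric channel with fixed crossover probability $p$. The Reed-Muller codes have a large fixed order $r$, and the blocklength tends to infinity. The bounds of Rameshwar and Lalitha give an exponent of roughly $\varepsilon^{2^r}$, where $\varepsilon=1-2p$. We show how far this can be improved. With one-dimensional projections and one iteration per recursive call, the exponent is $\varepsilon^{\Theta(2^{r/2})}$. With projections of the largest dimension, $r-1$, it is $\varepsilon^{(1+o(1))2^{r-1}/r}$ for one iteration and $\varepsilon^{\Theta(2^r/r)}$ for any number of iterations. Thus, for large $r$, one iteration with one-dimensional subspaces has a better exponent than any number of iterations with the largest subspaces.

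## I. Introduction

Reed-Muller (RM) codes [1], [2] achieve the capacity of binary memoryless symmetric channels under optimal decoding [3]–[5]. Less is known about their efficient decoders. First-order codes admit maximum likelihood (ML) decoding by the Fast Hadamard Transform (FHT) [6]. Higher orders can be handled by Dumer's recursive decoders [7], whose error exponents were studied in [8].

The Recursive Projection-Aggregation (RPA) decoder of Ye and Abbe [9] projects the received word along every $k$-dimensional subspace, decodes the projections recursively, and takes a majority vote at each coordinate. For a code of order $r$, the choice $k=r-1$ is a hard-decision counterpart of the collapsed decoder of [10]. In simulations at short blocklengths, decoders of this family come close to ML performance.

The closest work to ours is that of Rameshwar and Lalitha [11]. Over a binary symmetric channel (BSC) with crossover probability $p=(1-\varepsilon)/2$, they bound the error probability at blocklength $N$ by roughly $\exp(-\varepsilon^{2^r}N)$. Their argument requires every projection to be decoded correctly. They expect higher-dimensional subspaces to give better estimates, and suggest that a stronger concentration inequality would show this. Later work extends their strategy to general symmetric channels [12], develops density evolution for the collapsed decoder [13], and treats structured error patterns when few subspaces are used [14], [15]. We know of no published converse for the RPA exponent other than the ML bound.

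In this paper, we bound the exponent from both sides, for every fixed BSC and all large $r$. For a single iteration, the power $2^r$ can be lowered to the order of $2^{r/2}$ when $k=1$, and to about $2^{r-1}/r$ when $k=r-1$. Neither can be lowered further. When $k=r-1$, additional iterations gain at most a factor of about two in this power. The largest subspaces therefore give a much worse exponent than the smallest.

Our upper bounds on the error probability let many projections fail. They use the mean-field approach to nonlinear large deviations [16]. Our lower bounds plant structure in the noise on a small set, as is done for upper tails of arithmetic progression counts [17]. For $k=1$, the structure creates near-ties in the FHT decoders, through which a received bit votes for itself. This effect resembles the Onsager reaction term of spin glass theory [18], and the recursion amplifies it. For $k=r-1$ and many iterations, we write a wrong codeword on a Nikodym-type set; see [19] for the related Kakeya-type sets.

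The order is fixed while the blocklength grows, so we make no claim about growing orders. Our converse for $k=1$ covers one iteration only.

## II. Notation and Preliminaries

### A. Notation

Let $G=\mathbb F_2^m$ and $N=2^m$. Words are functions with values $\pm1$. Subscripted expectations are uniform averages, and $\|f\|_1=\mathbb E_y|f(y)|$. A *character* is a function $(-1)^a$ with $a$ affine. The *score* of a character $\chi$ against $f$ is $\mathbb E_yf(y)\chi(y)$. For $h\in G^i$, put
$$\Delta_hf(y)=\prod_{\omega\in\mathbb F_2^i}f(y+\omega\cdot h),\qquad \Delta_h^*f(y)=\prod_{\omega\ne0}f(y+\omega\cdot h).$$

In the proofs, $o(\cdot)$, $O(\cdot)$ and "with high probability" (w.h.p.) refer to $m\to\infty$ with $p,r$ fixed. We write $o_r(1)$ for a quantity that vanishes as $r\to\infty$ with $p$ fixed.

The Gowers norms, defined by $\|f\|_{U^s}^{2^s}=\mathbb E_{y\in G,h\in G^s}\Delta_hf(y)$, are nondecreasing in $s$. We use three standard facts (see, e.g., [20, App. B]).

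- **(G1)** Every score against $f$ is at most $\|f\|_{U^2}$.
- **(G2)** $|\mathbb E_{y,h}\prod_{\omega\in\mathbb F_2^s}f_\omega(y+\omega\cdot h)|\le\prod_\omega\|f_\omega\|_{U^s}$.
- **(G3)** If $|u_i|\le1$ and $u_i(h)$ does not depend on $h_i$, then $|\mathbb E_hf(x+h_1+\dots+h_s)\prod_iu_i(h)|\le\|f\|_{U^s}$ for every $x$.

### B. Reed-Muller Codes

The code $\mathrm{RM}(m,r)$ consists of the words $(-1)^P$ with $\deg P\le r$. Its minimum distance is $2^{m-r}$ and its dual distance is $2^{r+1}$ [21, Ch. 13]. Hence a uniformly random codeword takes independent uniform values at any set of fewer than $2^{r+1}$ points. For linearly independent $h_1,\dots,h_i$, the map $\Delta_h$ sends $\mathrm{RM}(m,r)$ onto $\mathrm{RM}(m-i,r-i)$, viewed on $G/\mathrm{span}(h)$.

### C. System Model and the RPA Decoder

Fix $p\in(0,\frac12)$, and let $\varepsilon=1-2p$ and $\theta_i=\varepsilon^{2^i}$. We use the decoder of [11, Algs. 1 and 2], with $k\in\{1,r-1\}$.

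One iteration on a word $Y$ proceeds as follows. For each $k$-dimensional subspace $B=\mathrm{span}(h)$, the projection $\Delta_hY$ is decoded to a word $\hat c_B$. This is done recursively, except that at order one the FHT decoder returns a character of largest score. Then $Y(x)$ is replaced by the sign of the *vote*
$$\mathbb E_B\ \hat c_B(x)\prod_{b\in B\setminus\{0\}}Y(x+b).\tag{1}$$
The number of subspaces is odd, so the vote is never zero. Each call performs at most $M\ge1$ iterations, where $M$ may depend on $m$. Codewords are fixed points. Each FHT call breaks ties by its own independent, uniformly random ordering of the characters.

The error probability $P_{\rm err}$ does not depend on the transmitted codeword [9]. We therefore transmit the all-ones word $\mathbf 1$, so that the $Y(x)$ are independent with mean $\varepsilon$.

As in [11], the calls made during first iterations form a tree whose leaves are FHT decoders. For $k=1$, a node at depth $i$ has input $\Delta_hY$ with $h\in G^i$. Averages of bounded quantities over nodes or subspaces agree with averages over uniform $h$ up to $o(1)$.

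## III. Main Results

Let $E^-_{k,M}$ and $E^+_{k,M}$ be the lower and upper limits of $-\frac1N\ln P_{\rm err}$ as $m\to\infty$. Theorems III.1 and III.2 of [11] give
$$E^-_{1,M}\ge2^{-r-3}\varepsilon^{2^r},\qquad E^-_{r-1,M}\ge2^{-2r-2}\ln\Big(\frac{1-p}p\Big)\varepsilon^{2^r}.$$
The ML exponent is determined by the minimum distance, since there are only $e^{o(N)}$ codewords. It equals $-2^{-r-1}\ln(1-\varepsilon^2)$.

Our first result concerns one-dimensional subspaces.

**Theorem III.1.** *Fix $p\in(0,\frac12)$, and let $q=2^{\lfloor r/2\rfloor-1}$.*

*(a) For every $r\ge2$ and every $M$, we have $E^-_{1,M}\ge\frac1{500}16^{-r}\varepsilon^{3q+2}$.*

*(b) For all sufficiently large $r$, we have $E^+_{1,1}\le\varepsilon^q\ln(1/p)$.*

The single-iteration exponent is thus $\varepsilon^{\Theta(2^{r/2})}$. It is doubly exponentially small in $r$, whereas the ML exponent is only exponentially small. Part (b) also limits every bound that holds for all $M$, as those of [11] do.

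Our second result concerns the largest subspaces.

**Theorem III.2.** *Fix $p\in(0,\frac12)$. The following hold as $r\to\infty$, with $o_r(1)$ terms independent of $M$.*

*(a) For every $M$, we have $E^-_{r-1,M}\ge\varepsilon^{(1+o_r(1))2^{r-1}/r}$.*

*(b) We have $E^+_{r-1,1}\le\varepsilon^{(1-o_r(1))2^{r-1}/r}$.*

*(c) For every $M$, we have $E^+_{r-1,M}\le\varepsilon^{(\frac12-o_r(1))2^{r-1}/r}$.*

The example behind (b) makes the vote negative even if every projection is decoded correctly. It therefore also limits what a stronger concentration inequality for the aggregation step can achieve.

**Corollary III.1.** *For every $p\in(0,\frac12)$ there is an $r_0$ such that $E^+_{r-1,M}<E^-_{1,1}$ for all $r\ge r_0$ and all $M$.*

*Proof.* Compare Theorems III.1(a) and III.2(c), noting that $(q+r)/(2^r/r)\to0$. ∎

### A. Organization of the Paper

Section IV relates the received word to a deterministic profile of means. Section V proves Theorem III.1, and Section VI proves Theorem III.2.

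## IV. Reduction to Mean Profiles

A *profile* is a function $g:G\to[-1,1]$. Under $\Pr_g$, the $Y(x)$ are independent with means $g(x)$. We write $Y\approx g$ if $\|Y-g\|_{U^{r+1}}=o(1)$.

If $\xi$ has independent centered coordinates bounded by $b$, then only linearly dependent $h$ contribute to $\mathbb E\Delta_h\xi$. Hence
$$\mathbb E\|\xi\|_{U^s}^{2^s}\le2^sb^{2^s}/N.\tag{2}$$
In particular, $Y\approx g$ w.h.p. under $\Pr_g$.

**Lemma IV.1.** *Suppose that $Y\approx g$ and $i\le r-1$.*

*(a) For all but an $o(1)$ fraction of $h\in G^i$, every score against $\Delta_hY$ is within $o(1)$ of the corresponding score against $\Delta_hg$.*

*(b) Uniformly in $x$, we have $\mathbb E_{h\in G^i}\Delta^*_hY(x)=\mathbb E_{h\in G^i}\Delta_h^*g(x)+o(1)$.*

*Proof.* Telescope each difference into products that have one factor $Y-g$ and all other factors bounded by $1$. For such a product $t_h$ in (a), fact (G2) gives $\mathbb E_h\|t_h\|_{U^2}^4\le\|Y-g\|_{U^{i+2}}^4$. Now apply (G1) and Markov's inequality. For (b), change basis so that the factor $Y-g$ occurs at $\omega=(1,\dots,1)$. Every other factor then omits some $h_l$, so (G3) applies. ∎

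**Lemma IV.2.** *Fix $\alpha,\tau>0$. Over the BSC, outside an event of probability at most $\exp(-\alpha\tau^2N/2+o(N))$, there is a profile $g$ such that $Y\approx g$ and $A=\{x:|g(x)-\varepsilon|>\tau\}$ has density at most $\alpha$.*

*Proof.* Given any word, keep each coordinate independently with probability $1/m$. Multiply the kept coordinates by $m$ and set the others to zero. By (2) and Markov's inequality, some outcome has at most $3N/m$ nonzero entries and is within $o(1)$ of the word in $U^{r+1}$. There are $e^{o(N)}$ such sparse vectors. The words can therefore be partitioned into $e^{o(N)}$ classes of $U^{r+1}$-diameter $o(1)$.

For a class $\mathcal C$, let $g=\mathbb E[Y\mid Y\in\mathcal C]$. By convexity, $Y\approx g$ on $\mathcal C$. The relative entropy of the conditional law of $Y$ with respect to its original law is $-\ln\Pr[\mathcal C]$. The original law is a product, so this is at least the sum of the marginal relative entropies. Pinsker's inequality gives
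$$-\ln\Pr[\mathcal C]\ge\tfrac12\sum_x(g(x)-\varepsilon)^2.$$
Sum over the classes for which $|A|>\alpha N$. ∎

We always apply this lemma with $\tau=\varepsilon/(10\cdot2^{r-1})$. Then
$$\text{any product of at most }2^{r-1}\text{ values of }g/\varepsilon\text{ outside }A\text{ lies in }[0.9,1.11].\tag{3}$$

We also use the following criterion for a constant $\theta>0$:
$$\|f-\theta\|_1\le0.4\theta\ \Longrightarrow\ \mathbf 1\text{ outscores every other character against }f\text{ by at least }0.2\theta.\tag{4}$$
Indeed, $\mathbf 1$ scores at least $0.6\theta$, and the others score at most $0.4\theta$.

Our lower bounds on $P_{\rm err}$ rest on a change of measure.

**Lemma IV.3.** *If $|g-\varepsilon|\le\delta$ outside a set of density $\alpha$, then $P_{\rm err}\ge p^{\alpha N}e^{-\delta N/(2p)}\Pr_g[\text{output}\ne\mathbf 1]$.*

*Proof.* The likelihood ratio of $\Pr_g$ to the BSC law is at most $1/p$ at each coordinate of the set, and at most $1+\delta/(2p)$ at every other coordinate. ∎

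## V. Projections Via One-Dimensional Subspaces

### A. An Upper Bound on the Error Probability

In the upper half of the tree, we can afford to discard the directions along which the atypical set overlaps itself too much. In the lower half, we bound all directions at once.

*Proof of Theorem III.1(a).* Let $t=\lfloor r/2\rfloor$, $\lambda=2^{r-1-t}\le2q$, $\gamma=4^{-r}\varepsilon^q/10$ and $\alpha=\gamma\varepsilon^\lambda$. Since $\alpha\tau^2/2$ is at least the claimed exponent, it suffices to prove that decoding succeeds whenever the conclusion of Lemma IV.2 holds and $m$ is large.

Let $u=1/\varepsilon$ on $A$ and $u=1$ elsewhere. Put $v_h=(\Delta_hu)^\lambda-1\ge0$ and $\Gamma(h)=\mathbb E_yv_h(y)$. Call a node at depth $i\le t$ *tame* if $\Gamma(h)\le3^i\gamma$. Call a deeper node tame if its ancestor at depth $t$ is tame. The root is tame.

For the child in direction $b$,
$$\Gamma(h,b)=2\Gamma(h)+\mathbb E_yv_h(y)v_h(y+b).$$
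The last term has average $\Gamma(h)^2$ over $b$. By Markov's inequality, a tame node at depth $i<t$ has at most a fraction $3^i\gamma+o(1)\le\theta_i/10+o(1)$ of children that are not tame. At depths $i\ge t$ it has none.

Every tame node satisfies $\mathbb E_y\Delta_hu\le1+3^t\gamma\le1.1$. Beyond depth $t$ this follows from Hölder's inequality, because $\Delta_hu$ is a product of at most $\lambda$ translates of the corresponding function at depth $t$. By (3),
$$|\Delta_hg(y)/\theta_i-1|\le0.11+1.11(\Delta_hu(y)-1)+2\cdot\mathbb 1\{y+\mathrm{span}(h)\text{ meets }A\}.$$
Hence $\|\Delta_hg-\theta_i\|_1\le(0.23+2^r\alpha)\theta_i\le0.4\theta_i$ at every tame node.

We claim that the tame nodes that fail to return $\mathbf 1$ form an $o(1)$ fraction of each level. At the leaves, this follows from Lemma IV.1(a) and (4). Suppose it holds at depth $i+1$. Apart from an $o(1)$ fraction of level $i$, each tame node then has input of average at least $0.6\theta_i-o(1)$, and at most a fraction $\theta_i/10+o(1)$ of its children fail. All its votes are at least $0.4\theta_i-o(1)$, so it reaches the fixed point $\mathbf 1$ in one iteration. The claim at depth $0$ proves the result. ∎

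### B. The Planted Profile

We turn to part (b), so $M=1$ for the rest of this section. We will make the decoder copy the received symbol at the origin, even when that symbol is wrong.

Let $j=\lfloor r/2\rfloor-1$, so that $q=2^j$, and let $i_0=r-2-j\ge j$. Let $\kappa=10^{-4}$, and let $\beta$ be the power of two with $8\varepsilon^q<\beta\le16\varepsilon^q$. We take $r$ large enough that
$$i_0\ge7,\qquad\beta<\kappa^2/4,\qquad2^{j+3}\sqrt\beta\le0.01,\qquad\theta_{r-3}\le4^{-r}\beta^6.\tag{5}$$
Write $\theta=\theta_{r-2}$, and let $n=2^{m-r+2}$ be the length of a second-order node.

For $z\in\mathbb F_2^3$, define $Q(z)=1+z_2+z_1z_3$ and
$$\mu(z)=\begin{cases}0,&z_1=z_2=1,\\ 1-8\beta-5\kappa-s/(\theta\sqrt n),&z=(0,1,0),\\ \kappa,&\text{otherwise.}\end{cases}$$
The parameter $s=s(m)$, with $|s|\le\Lambda:=4/\beta^2$, is chosen in Proposition V.1. All estimates are uniform in $s$, and $0\le\mu\le1$ for large $m$.

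Let $A$ be a subspace of density $8\beta2^{-i_0}\le\varepsilon^q$. Choose independent linear forms $z_1,z_2,z_3,w_1,\dots,w_j$ on $A$. Set $g=\varepsilon$ outside $A$, and
$$g=-\varepsilon\,(\mu(z)/\beta)^{1/q}\,(-1)^{Q(z)w_1\cdots w_j}\quad\text{on }A.$$
Since $\beta>\varepsilon^q$, this is a profile. Note that $g(0)<0$. We now work under $\Pr_g$.

The *hub* of a node is the image of $A$ in its quotient space. At depth $i$, the input has independent coordinates with means $\theta_iF$, where $F=1$ outside the hub. The *mass* of the node is $\|F\mathbb 1_{\rm hub}\|_1$. There are two kinds of step from a node to a child.

- An *outer* step has its direction outside the hub. It preserves $F$ on the hub and doubles the density of the hub.
- An *inner* step has its direction $h$ in the hub. It replaces $F$ by $\Delta_hF$ and preserves the density.

Consider the nodes at depths $i_0,\dots,r-2$ whose first $i_0$ steps are outer. At depth $i_0$, the hub is a copy of $A$ of density $8\beta$. Call such a node *special* if all its later steps are inner, with directions (lifted to $A$) that satisfy $z(h)=0$ and have linearly independent vectors $w(h)\in\mathbb F_2^j$. Otherwise call it *ordinary*. A special node at depth less than $r-2$ has at least a fraction $\beta/2$ of special children, and its other children are ordinary.

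By (5), the hubs of all these nodes have density at most $0.01$. There are three cases.

1. There are fewer than $j$ inner steps. Then $|F|\le\beta^{-1/2}$, and the mass is at most $0.01$.
2. There are $j$ inner steps, one of which has $z(h)=e\ne0$. Pair the factors of $F$ along that direction and use $\mu(z)\mu(z+e)\le\kappa$. This gives $|F|\le\sqrt\kappa/\beta$ on the hub, so the mass is at most $0.08$.
3. There are $j$ inner steps, all with $z(h)=0$. The $j$-fold derivative of $w_1\cdots w_j$ is the determinant of the vectors $w(h)$ over $\mathbb F_2$. Hence $F\ge0$ if the node is ordinary. If it is special, then
$$F=\beta^{-1}\mu(z)(-1)^{Q(z)}\quad\text{on the hub.}\tag{6}$$

In particular, the special second-order nodes all have the same input law, up to a linear change of coordinates.

### C. Analysis of the Second-Order Nodes

Let $\eta$ be the input of a special or ordinary node at depth $r-2$. Its means are at most $\theta/\beta\le\frac12$ in absolute value. Its output at the origin is the sign of
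$$V=\sum_{c\ne0}\hat c_c(0)\eta(c),$$
where $\hat c_c$ is the output of the leaf in direction $c$. By Hoeffding's inequality and a union bound, w.h.p. all scores at all these leaves are within $o(1)$ of their means.

**Lemma V.1.** *Every ordinary node outputs $+1$ at the origin w.h.p., uniformly over such nodes.*

*Proof.* First consider depth $r-2$. If $F\ge0$, each leaf has nonnegative mean, equal to $\theta^2$ on at least $98\%$ of its coordinates. So w.h.p. every leaf returns $\mathbf 1$, and $V>0$.

Otherwise the mass is at most $0.08$. Each outer leaf has mean within $0.18\theta^2$ of $\theta^2$ in $\|\cdot\|_1$. By (4), these leaves w.h.p. return $\mathbf 1$ and contribute at least $0.99\theta n-o(n)$ to $V$.

The mean of an inner leaf depends on a bounded number of linear forms and equals $\theta^2$ on most coordinates. Its largest score is therefore bounded away from zero, and w.h.p. only a fixed, bounded set of characters can come close to winning. The unnormalized scores of two such characters differ by a sum of at least $n/4$ independent terms with variances bounded below. By the Berry–Esseen theorem, w.h.p. all these differences exceed $4$ in absolute value. Thus changing one given coordinate of $\eta$ changes $\hat c_c$ with probability $o(1)$.

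Put $\xi_c=\eta(c)-\mathbb E\eta(c)$. For distinct $c,c'$ in the hub, replacing $\eta(c)$ by an independent copy inside the two decisions shows that $\mathbb E[\hat c_c(0)\hat c_{c'}(0)\xi_c\xi_{c'}]=o(1)$. So the sum of $\hat c_c(0)\xi_c$ over the inner leaves is $o(n)$ w.h.p. These leaves therefore contribute at least $-0.08\theta n-o(n)$, and again $V>0$.

At an ordinary node of depth $i<r-2$, all children are ordinary. By induction and Markov's inequality, w.h.p. all but an $o(1)$ fraction of them output $+1$ at the origin. The vote is then within $o(1)$ of the average input, which is at least $0.98\theta_i-o(1)$. ∎

At the special nodes, the terms of order $n$ in $V$ cancel. The next proposition shows that what remains favors the input symbol.

**Proposition V.1.** *For large $m$, the parameter $s$ can be chosen so that every special second-order node has the following properties.*

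*(a) $\mathbb E[\eta(0)\operatorname{sign}V]\ge2\beta^5$.*

*(b) Uniformly in $y\ne0$, flipping $\eta(y)$ changes $\operatorname{sign}V$ with probability $o(1)$.*

*Proof.* Call the eight fibers of $z$ in the hub *cells*. Each has density $\beta$, and we call the cell $z=(0,1,0)$ *heavy*. Define the following subsets of the hub:
$$W=\{z_1=z_2=1\},\qquad H=\{z_1=z_2\},\qquad H'=\{z_1\ne z_2\}.$$

*Step 1: The decisions at the leaves.* For $c$ outside the hub, the mean of $\Delta_c\eta$ is $\theta^2$ outside a set of density $16\beta$. Its negative part has average at most $10\kappa\theta^2$, because (6) is positive on the heavy cell. Thus $\mathbf 1$ leads every other character in expected score by at least $2\theta^2(\frac12-16\beta-10\kappa)>0$.

For $c$ in the hub, the mean of $\Delta_c\eta$ on the hub is
$$\theta^2\beta^{-2}\mu(z)\mu(z+z(c))\,\chi_c,\qquad\text{where }\chi_c=(-1)^{Q(z)+Q(z+z(c))}.$$
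Extend $\chi_c$ to a character of the leaf. Suppose another character differs from $\chi_c$ somewhere on a cell of nonzero weight. It then differs on at least half of that cell. It loses at least $\theta^2\kappa^2/\beta>4\theta^2$ in expected score on the hub, and gains at most $2\theta^2$ elsewhere. So w.h.p. the winner agrees with $\chi_c$ on all cells of nonzero weight.

If $c\notin W$, these cells include $z=0$, so $\hat c_c(0)=-(-1)^{Q(z(c))}$. If $c\in W$, their union is $H'$. The candidates are then $\chi_c\psi$, where $\psi$ is a character equal to $1$ on $H'$. For $c\in W$, we redefine $\hat c_c$ to be the winner among these candidates. We obtain, w.h.p.,
$$V=Z+T,\qquad T=\sum_{c\in W}\hat c_c(0)\eta(c),$$
where $Z$ is a sum of the $\eta(c)$, $c\notin W\cup\{0\}$, with fixed signs. The definition of $\mu$ gives
$$\mathbb EZ=\theta n\Big(1-8\beta-\sum_z\mu(z)\Big)+O(1)=s\sqrt n+O(1).\tag{7}$$
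All candidates agree on $H'$, so $T$ does not depend on the values of $\eta$ in the heavy cell.

*Step 2: The sum $T$ is correlated with $\eta(0)$.* Fix $c\in W$. The subspace $H$ contains $c$ and has $J=1/(4\beta)$ cosets. Each $\psi$ is constant on them. For each coset $R\ne H'$, let
$$S_R=\sum_{\{y,y+c\}\subseteq R}\chi_c(y)\eta(y)\eta(y+c).$$
The winning $\psi$ maximizes $\sum_R\psi(R)S_R$. The $S_R$ are independent, and each has $|W|$ terms.

The terms of $S_H$ are independent uniform signs, since each pair contains one point of $W$. Every other $S_R$ has terms of variance $1-\theta^4$. It also has mean zero, because the exponent of $\chi_c$ contains $z_3$, which makes $\chi_c$ balanced on $R$. By exchangeability of the terms of $S_H$,
$$\mathbb E[\hat c_c(0)\eta(0)\eta(c)]=\mathbb E[\psi(H)S_H]/|W|.$$
Except at a tie, $\psi(H)=\operatorname{sign}(S_H+D)$. Here $2D$ is the best total over the other cosets subject to $\psi(H)=1$, minus the best such total subject to $\psi(H)=-1$.

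The variables $S_R/\sqrt{|W|}$ converge in law to independent Gaussians $G_R$, with bounded second moments. Suppose first that all the $G_R$ had variance $1$. The affine maps fixing $H'$ permute the other cosets transitively and preserve the set of $\psi$. Hence
$$\mathbb E[\psi(H)G_H]=\frac1{J-1}\,\mathbb E\max_\psi\sum_R\psi(R)G_R\ge\frac{\sqrt{J/\pi}}{J-1}\ge4\beta.$$
The first inequality keeps just two candidates, which differ on $J/2$ cosets.

The left side also equals $\mathbb E[|G_H|\mathbb 1\{|G_H|>|D|\}]$. Scaling the other Gaussians by $\sqrt{1-\theta^4}$ shrinks $|D|$, so the bound holds for the true variances too. Summing over $c$, we get for large $m$
$$\mathbb E[\eta(0)T]\ge(4\beta-o(1))\sqrt{2\beta n}\ge2\beta^2\sqrt n.\tag{8}$$

*Step 3: The size and stability of $T$.* Condition on the tie-breaking orders and on $\eta$ outside $W$. The remaining vector $b=\eta|_W$ is uniform. The decision $\hat c_c(0)$ is a function of the linear form
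$$S^{(c)}=\sum_{v\in W}\chi_c(v)\eta(v+c)b_v.$$

For $c\ne c'$, split $W$ into two classes, according to whether the coefficients of $S^{(c)}$ and $S^{(c')}$ agree. The products of corresponding coefficients have means at most $\frac14$ in absolute value, and they are independent across cosets of $\{0,c+c'\}$. So, except with probability $e^{-\Omega(n)}$, both classes have size at least $|W|/4$ for all $c\ne c'$.

Let $f(b)$ depend only on these two forms and on at most two further coordinates, neither of which is $b_c$ or $b_{c'}$. After fixed sign changes, $f$ is invariant under the permutations within classes that fix those further coordinates. The pair $\{c,c'\}$ has at least $\binom{|W|/4-2}2\ge|W|^2/36$ images under these permutations. Parseval's identity gives
$$|\mathbb E_bf(b)b_cb_{c'}|\le6\,(\mathbb E_bf^2)^{1/2}/|W|.\tag{9}$$
Taking $f=\hat c_c(0)\hat c_{c'}(0)$ yields
$$\mathbb ET^2\le7|W|+o(1)\le n.\tag{10}$$

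Now flip $\eta(y)$, where $y\ne0$, and let $\varphi_c$ be the change in $\hat c_c(0)$. The flip changes $S_H+D$ by at most $2$. Since $S_H$ is a sum of uniform signs independent of $D$, we have $\Pr[\varphi_c\ne0]=O(n^{-1/2})$.

Under our conditioning, $\varphi_c$ depends only on $S^{(c)}$ and on at most one further coordinate, $b_y$ or $b_{y+c}$. Thus (9) applies to $f=\varphi_c\varphi_{c'}$ for all but $O(n)$ pairs $(c,c')$. It bounds $|\mathbb E\varphi_c\varphi_{c'}b_cb_{c'}|$ by $O(n^{-5/4})$. Each remaining pair contributes $O(n^{-1/2})$. The change in $T$ is $\sum_c\varphi_cb_c+O(1)$, so it has second moment $O(n^{3/4})$.

Consequently, $Z+T$ changes by less than $n^{0.4}$ w.h.p. On the other hand, $|Z+T|>n^{0.4}$ w.h.p., by the Berry–Esseen theorem applied to the independent contribution of the heavy cell. A flip changes probabilities by a factor of at most $3$, so $V=Z+T$ also holds w.h.p. after the flip. This proves (b).

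*Step 4: The choice of $s$.* Write $Z=Z_0+Z_1$, where $Z_1$ is the contribution of the heavy cell. Let $\xi$ be an independent centered Gaussian with variance $\lim\operatorname{Var}(Z_1)/n>0$, and put
$$U=(Z_0-\mathbb EZ_0+T)/\sqrt n+\xi.$$
The law of $(\eta(0),U)$ does not depend on $s$. By (8) and (10), $\mathbb E[\eta(0)U]\ge2\beta^2$ and $\mathbb EU^2\le4$. By (7) and the Berry–Esseen theorem,
$$\mathbb E[\eta(0)\operatorname{sign}V]=\mathbb E[\eta(0)\operatorname{sign}(s+U)]+o(1).$$

The average of $\operatorname{sign}(s+U)$ over $s\in[-\Lambda,\Lambda]$ is $\tilde U/\Lambda$, where $\tilde U$ is $U$ clipped to $[-\Lambda,\Lambda]$. Since $|U-\tilde U|\le U^2/\Lambda$, the right side has average at least
$$(2\beta^2-4/\Lambda)/\Lambda-o(1)=\beta^4/4-o(1).$$
Some $s$ therefore satisfies (a). ∎

### D. Recursive Analysis of the Error

To pass this correlation to the parent, we need different children to be nearly uncorrelated. For independent nondegenerate signs $Y(y)$, let $\hat f(S)$ denote the coefficients of $f$ in the orthonormal basis of products of standardized coordinates. The total influence of $f$ is [22, Ch. 8]
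$$I(f)=\sum_S|S|\hat f(S)^2=\sum_y\mathbb E\operatorname{Var}_{Y(y)}f.$$

**Lemma V.2.** *Let $Y$ be a word with independent coordinates whose means are at most $\rho<1$ in absolute value. Let $\mathcal H$ be a set of nonzero directions. For $h\in\mathcal H$, let $f_h$ be a function of $\Delta_hY$ with values in $[-1,1]$. Then*
$$\operatorname{Var}\big(\mathbb E_{h\in\mathcal H}f_h\big)\le\frac{2\max_hI(f_h)}{|\mathcal H|}+4\rho^2.$$

*Proof.* For $S\ne\emptyset$, let $u(S,h)$ be the fraction of $y\in S$ with $y+h\in S$. Then $\mathbb E_hu(S,h)\le|S|/|\mathcal H|$.

Expand $f_h$ in products of the standardized variables $Y(y)Y(y+h)$. Each such variable has squared Fourier weight at most $2\rho^2$ on the two singletons, and the rest on the pair. Different products have disjoint Fourier supports. Within one product, $1-u(S,h)$ is at most the fraction of its pairs that contribute a singleton to $S$. Therefore
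$$\sum_{S\ne\emptyset}(1-u(S,h))\hat f_h(S)^2\le2\rho^2.$$
Write $\hat f_h=u\hat f_h+(1-u)\hat f_h$. The Cauchy–Schwarz inequality gives
$$\big(\mathbb E_h\hat f_h(S)\big)^2\le\frac{2|S|}{|\mathcal H|}\mathbb E_h\hat f_h(S)^2+2\,\mathbb E_h(1-u(S,h))\hat f_h(S)^2.$$
Sum over $S\ne\emptyset$. ∎

*Proof of Theorem III.1(b).* For each node, let $X$ be the product of its input and its output at the origin. Call the node *stuck* if $X=1$. By (1), a node is stuck exactly when the average of $X$ over its children is positive.

Consider a special node at depth $i<r-2$, with input $\eta$. By Lemma V.1, w.h.p. all but an $o(1)$ fraction of its ordinary children $h$ have $X=\eta(0)\eta(h)$. Since the mass is at most $0.01$, their contribution to the average is w.h.p. at most $2\theta_i$ in absolute value. Let $\bar X$ be the average of $X$ over the special children. Outside an event of probability $o(1)$,
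$$\tfrac\beta2\bar X>2\theta_i\ \Longrightarrow\ \text{the node is stuck.}\tag{11}$$

At depth $r-3$, apply Lemma V.2 to the $\Theta(n)$ special children, with $f_h=\mathbb E[X_h\mid\eta]$ and $\rho=\theta_{r-3}\beta^{-1/2}$. Flipping one coordinate of the parent flips one coordinate of each child. So Proposition V.1(b) gives $I(f_h)=o(n)$. The independent tie-breaking adds $O(1/n)$ to the variance. By Proposition V.1(a), Chebyshev's inequality and (5),
$$\Pr[\bar X<\beta^5]\le4\theta_{r-3}^2\beta^{-11}+o(1)\le4^{-r}.$$
Since $\beta^6/2>2\theta_{r-3}$, the node is stuck except with probability $4^{-r}+o(1)$.

At depths $i_0\le i<r-3$, we have $\beta/4>2\theta_i$. So (11) applies whenever three quarters of the special children are stuck. At depths $i<i_0$, consider the nodes reached by outer steps only. At least $90\%$ of their children are outer, so such a node is stuck whenever three quarters of its outer children are.

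By Markov's inequality, the probability of not being stuck grows by a factor of at most $4$ per level, up to $o(1)$. At the root it is at most $1/64+o(1)$. Since $g(0)<0$, we have $Y(0)=-1$ with probability at least $\frac12$. The output therefore differs from $\mathbf 1$ with probability at least $\frac14$. Lemma IV.3, with $\alpha\le\varepsilon^q$ and $\delta=0$, completes the proof. ∎

## VI. Projections Via Higher-Dimensional Subspaces

In this section, $k=r-1$ is large, $K=2^k$, $\theta=\varepsilon^K$, and $h$ ranges over $G^k$. Every projection goes directly to the FHT decoder.

### A. An Upper Bound on the Error Probability

For $A\subseteq G$, let $S(y,h)=\{\omega\in\mathbb F_2^k:y+\omega\cdot h\in A\}$ and $\Psi(h)=\Pr_y[|S(y,h)|>K/k]$. The following fractional moment bound shows that $\Psi$ is very small for nearly all projections.

**Lemma VI.1.** *Let $L=\lceil2\log_2k\rceil<k/2$, and let $A$ have density at most $\alpha\le2^{-L}$. Then $\mathbb E_h\Psi(h)^{2^{-L}}\le2^{2kL}\alpha^{k-2L}$.*

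*Proof.* If $T\subseteq\mathbb F_2^k$ has density $d$, then $T\cap(T+v)$ has density at most $d^2$ for some $v$. Apply this $L$ times to the complement of a set $S$ of density greater than $1/k$. Since $(1-1/k)^{2^L}<2^{-k}$, some $L$-dimensional subspace $U$ satisfies $S+U=\mathbb F_2^k$. Hence $\Psi\le\sum_U\Psi_U$, where $\Psi_U(h)=\Pr_y[S(y,h)+U=\mathbb F_2^k]$. There are at most $2^{kL}$ terms, all with the same law.

Take $U$ to be spanned by the first $L$ basis vectors, and condition on $h_1,\dots,h_L$. The set $A'=A+\mathrm{span}(h_1,\dots,h_L)$ has density at most $a=2^L\alpha$. Put
$$\Phi_i=\mathbb E_y\Delta_{(h_{L+1},\dots,h_{L+i})}\mathbb 1_{A'}(y),$$
so that $\Psi_U=\Phi_{k-L}$. We have $\Phi_i\le a$ and $\mathbb E_{h_{L+i+1}}\Phi_{i+1}=\Phi_i^2$. Thus $\mathbb E\Phi_i\le a^{i+1}$.

Jensen's inequality also gives $\mathbb E\Phi_{i+1}^\sigma\le\mathbb E\Phi_i^{2\sigma}$ for $0<\sigma\le1$. Using this $L$ times,
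$$\mathbb E\Psi_U^{2^{-L}}\le\mathbb E\Phi_{k-2L}\le a^{k-2L}\le2^{kL}\alpha^{k-2L}.$$
Sum over $U$, using the subadditivity of $t\mapsto t^{2^{-L}}$. ∎

*Proof of Theorem III.2(a).* Assume $k>3L$, and apply Lemma IV.2 with $\alpha=K^{-2}\theta^{1/(k-3L)}$. Note that $K\alpha\le\varepsilon^{K/k}/10$. We show that the first iteration returns $\mathbf 1$.

We begin with the leaves. Split the points $y$ according to whether $|S(y,h)|$ is zero, lies in $[1,K/k]$, or is larger. By (3),
$$\|\Delta_hg-\theta\|_1\le0.11\theta+K\alpha\cdot2.11\,\theta\varepsilon^{-K/k}+2\Psi(h).$$
This is at most $0.4\theta$ when $\Psi(h)\le\theta/40$. Lemma VI.1 gives
$$\Pr_h[\Psi(h)>\theta/40]\le(40/\theta)^{1/k^2}\,2^{-2k(k-3L)}\,\theta^{1+1/k}\le\theta/8.$$
By Lemma IV.1(a) and (4), at most a fraction $\theta/8+o(1)$ of the leaves fail.

Next fix $x$. The set $S(x,h)\setminus\{0\}$ is empty with probability at least $0.9$. It has rank $i\ge1$ with probability at most $(K\alpha)^i$, since linearly independent $\omega$ give independent uniform points. In that case, $|\Delta_h^*g(x)|\le1.11\varepsilon^{K-2^i}$. As $iK/k\ge2^i-1$ for $i\le k$, we obtain
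$$\mathbb E_h\Delta_h^*g(x)\ge\varepsilon^{K-1}\Big(0.81-1.11\sum_{i\ge1}10^{-i}\Big)\ge\tfrac12\varepsilon^{K-1}.$$

By Lemma IV.1(b), every vote is at least $\frac12\varepsilon^{K-1}-\frac14\theta-o(1)>0$. Hence
$$E^-_{k,M}\ge\frac{\alpha\tau^2}2=\frac{\varepsilon^{2+K/(k-3L)}}{200K^4},$$
which has the stated form. ∎

### B. A Lower Bound for a Single Iteration

*Proof of Theorem III.2(b).* Let $A$ be a subspace of density $\alpha$, where $\varepsilon^{(K-1)/k}<\alpha\le2\varepsilon^{(K-1)/k}$. Put $g=-1$ on $A$ and $g=\varepsilon$ elsewhere.

If $h_1,\dots,h_k$ are independent modulo $A$, then $\Delta_hg=\theta$ except on a set of density $K\alpha$, where it equals $-\theta/\varepsilon$. For large $r$, criterion (4) applies. Otherwise every $|S(y,h)|$ is even, so $\Delta_hg\ge\theta$ everywhere, and $\mathbf 1$ again wins by a constant margin. By Lemma IV.1(a), under $\Pr_g$, w.h.p. all but an $o(1)$ fraction of the leaves return $\mathbf 1$.

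The set $S(0,h)$ is a subspace, so its number of nonzero elements is zero or odd. It is the whole space with probability $\alpha^k$. Therefore
$$\mathbb E_h\Delta_h^*g(0)\le\varepsilon^{K-1}-\alpha^k<0.$$
By Lemma IV.1(b), the vote at the origin is negative w.h.p. Lemma IV.3 now gives $E^+_{k,1}\le2\ln(1/p)\,\varepsilon^{(K-1)/k}$. ∎

### C. A Lower Bound for Any Number of Iterations

The preceding example exhibits only a local error, which a later iteration might repair. We now move almost every coordinate to a wrong codeword.

*Proof of Theorem III.2(c).* Let $\ell$ be the largest integer with $2^{-k\ell}>\varepsilon^{K-1}$. Then $\ell=(1+o_r(1))(K/k)\log_2(1/\varepsilon)$.

*The planted set.* Choose $u_1,\dots,u_\ell\in\mathbb F_2^k$ so that each $\omega\ne0$ has $u_l\cdot\omega=1$ for at least $\ell/2-\sqrt{\ell k}$ indices $l$. By Hoeffding's inequality, a random choice fails with probability at most $Ke^{-2k}<1$. Let
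$$A=\bigcup_{\omega\ne0}\{y\in G:y_l=0\text{ for all }l\le\ell\text{ with }u_l\cdot\omega=1\}.$$
Its density is $\alpha\le K2^{-\ell/2+\sqrt{\ell k}}$.

Call $h$ *aligned with $x$* if $(h_i)_l=x_l(u_l)_i$ for all $i\le k$ and $l\le\ell$. For each $x$, this has probability $2^{-k\ell}$. It implies $(x+\omega\cdot h)_l=x_l(1+u_l\cdot\omega)$, and hence $x+\omega\cdot h\in A$ for every $\omega\ne0$.

*The profile.* Let $C$ be a uniformly random codeword, and set
$$g=a_0+a_1C,\qquad a_0=\varepsilon\mathbb 1_{A^c},\qquad a_1=\mathbb 1_A+\delta\mathbb 1_{A^c},$$
where $2^{-\ell}<\delta<2^{1-\ell}$. For large $r$, this is a profile and $K\alpha\le\frac14$.

Put $s_t(h)=\mathbb E_y\Delta_ha_t(y)$ for $t=0,1$. These numbers depend only on the first $\ell$ coordinates of the $h_i$, and $s_1(h)$ is strictly increasing in $\delta$. We may therefore fix $\delta$, independently of $m$, so that $s_0(h)\ne s_1(h)$ for all $h$. Draw $Y$ from $\Pr_g$.

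*The leaves.* Expand
$$\Delta_hg=\Delta_ha_0+(\Delta_ha_1)(\Delta_hC)+\text{mixed terms}.$$
Each mixed term has between $1$ and $K-1$ factors of $C$. The fourth power of its $U^2$ norm thus involves $C$ at fewer than $4K=2^{r+1}$ points. These points are distinct except with probability $O(1/N)$, so that fourth power has expectation $O(1/N)$. By (G1), w.h.p. over $h$ and $C$, the mixed terms change all scores by $o(1)$.

Each $\Delta_ha_t$ is nonnegative and is bounded below by a positive constant on three quarters of $G$. So $\mathbf 1$ is its best character by a constant margin, with score $s_t(h)$. Both functions depend on only $\ell$ coordinates, while for linearly independent $h$ the character $\Delta_hC$ is uniform. Hence the first two terms of the expansion w.h.p. have disjoint Fourier supports.

By Lemma IV.1(a), w.h.p. all but an $o(1)$ fraction of the leaves return
$$c_h=\begin{cases}\mathbf 1,&s_0(h)>s_1(h),\\ \Delta_hC,&s_1(h)>s_0(h).\end{cases}$$

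*The votes.* Fix $x$. W.h.p., its vote is $\mathbb E_hc_h(x)\Delta_h^*Y(x)+o(1)$. For independent uniform $h,h'$, the $2K-2$ points $x+\omega\cdot h$ and $x+\omega\cdot h'$, $\omega\ne0$, are distinct except with probability $O(1/N)$. A second moment calculation, given $C$, therefore lets us replace $Y$ by $g$.

Now expand $c_h(x)\Delta_h^*g(x)$. The same calculation over $C$ removes every term that contains $C(x+\omega\cdot h)$ for some $\omega\ne0$, because $2K-2<2^{r+1}$. W.h.p., the vote is thus
$$\mathbb E_h\big[\mathbb 1\{s_0>s_1\}\Delta_h^*a_0(x)\big]+C(x)\,\mathbb E_h\big[\mathbb 1\{s_1>s_0\}\Delta_h^*a_1(x)\big]+o(1).$$

The first expectation lies in $[0,\varepsilon^{K-1}]$. If $h$ is aligned with $x$, then $\Delta_h^*a_1(x)=1$. Moreover, the points that share their first $\ell$ coordinates with $x$ give
$$s_1(h)\ge2^{-\ell}\delta>2^{-k\ell}>\theta\ge s_0(h).$$
So the second expectation is at least $2^{-k\ell}>\varepsilon^{K-1}$, and the vote has sign $C(x)$ w.h.p., uniformly in $x$.

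*Later iterations.* By Markov's inequality, w.h.p. the word after one iteration differs from $C$ in $o(N)$ positions. If there is a second iteration, every leaf returns the projection of $C$. At each coordinate, only an $o(1)$ fraction of the terms in (1) then involve a differing position. The result is exactly $C$, which is a fixed point.

W.h.p. $C\ne\mathbf 1$, in which case $C$ is at distance at least $2^{-r}N$ from $\mathbf 1$. So for some fixed $C$, decoding fails under $\Pr_g$ with probability at least $\frac12$, whatever $M$ is. Lemma IV.3 gives
$$E^+_{k,M}\le\alpha\ln(1/p)+\frac\delta{2p}\le2^{-(\frac12-o_r(1))\ell},$$
as required. ∎

## VII. Conclusion and Future Work

For a fixed BSC and large fixed order, we showed that single-iteration RPA decoding has error exponent $\varepsilon^{\Theta(2^{r/2})}$ with one-dimensional subspaces, and $\varepsilon^{(1+o_r(1))2^{r-1}/r}$ with subspaces of dimension $r-1$. Further iterations of the second decoder cannot close the gap between the two.

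For $k=r-1$ and $M\ge2$, our bounds on the power of $\varepsilon$ still differ by a factor of two. For $k=1$, we do not know whether further iterations can improve on $\varepsilon^{\Theta(2^{r/2})}$. Intermediate dimensions and soft-decision aggregation are not covered by our results.
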